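\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}

\title{A Short Proof of the Barrier Function Criterion\\ for Input-to-State Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Romdlony and Jayawardhana for
input-to-state safety (ISSf) with respect to a bounded open set of unsafe
states. For admissible inputs, one comparison argument yields a sharper
estimate than their proof does, without their assumption of input-to-state
stability (ISS). Their statement prints a saturation constant that can exceed
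the one reached in their proof. We prove that version too, but it is vacuous:
when the zero input is allowed, a system with their barrier function cannot be
ISS from all initial states outside the unsafe set. An example shows that the
printed constant can fail once ISS is dropped.
\end{abstract}

\section{Introduction}

A safety certificate for a control system is of practical use only if it
survives disturbances. Barrier certificates \cite{Prajna} keep trajectories out
of an unsafe set by means of a Lyapunov-like inequality, and their robustness
was examined in \cite{Xu}. For stability, the corresponding question is
answered by ISS and its Lyapunov characterization \cite{Sontag,SontagWang}.

Following their work on the exponential case \cite{RJ16}, Romdlony and
Jayawardhana \cite{RJ} proposed to measure the robustness of safety by the
inequality
\begin{equation}\label{issf}
 \sigma(|x(t)|_\D)\ \ge\ \min\{\mu(|x_0|_\D,t),\delta\}-\phi(\|u(t)\|),
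\end{equation}
where $|x|_\D$ is the distance to the unsafe set $\D$. The guaranteed distance
grows with time until it saturates at $\delta$, and the input $u$ reduces it.
Their main result, \cite[Proposition~1]{RJ}, derives \eqref{issf} from a barrier
function and ISS. The proof treats small and large inputs separately and merges
the two estimates through an auxiliary parameter, which is chosen using ISS. It
then extends the interval of validity, and finally follows the trajectory as it
leaves and re-enters the region where the barrier inequality holds.

Later notions of ISSf \cite{KA,Krstic,WLJ} bound how far the state can move
outside a safe set, which is a different estimate from \eqref{issf}. We know of
no other proof of the criterion.\footnote{We refer throughout to the arXiv text
of \cite{RJ}. We have not compared it with the later journal version.}

In this paper, we replace all of the above steps by one comparison. We stop the
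comparison function at a level below which the state must lie in the region of
the barrier inequality, and we check that the barrier function cannot cross it.
This is the classical crossing-time argument for strict differential
inequalities \cite{Walter}. The comparison equation and the gain are those of
\cite{RJ}. The argument needs no stability assumption, and it gives
\eqref{issf} with the constant $\delta$ reached in the proof in \cite{RJ}.

The statement in \cite{RJ} prints a different, possibly larger, $\delta$. To
cover it as well, we deduce from our estimate that the barrier function and ISS
from all states outside $\D$ cannot coexist. That a bounded obstacle obstructs
global stabilization by continuous feedback is well known \cite{KR}. Braun and
Kellett \cite{BK} showed the corresponding nonexistence of control
Lyapunov-barrier functions; see also \cite[Proposition~V.1]{MC}. We include a
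direct proof for the present setting.

Section~2 recalls the criterion, and Section~3 proves it for both constants.
Section~4 gives an example that separates them.

\section{Preliminaries}

\textbf{Notation.} We work in the setting of \cite{RJ}. The system is
\begin{equation}\label{sys}
 \dot x=f(x)+g(x)u,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $f$ and $g$ are $\mathcal C^1$, and $u$ is measurable and bounded with
values in a set $\U\subset\R^m$ that contains $0$. Solutions are assumed to
exist for all $t\ge0$. The classes $\K$, $\K_\infty$ and $\mathcal{KL}$ are the
usual ones. We write $\mu\in\mathcal{KK}$ if $\mu\ge0$, $\mu(0,0)=0$ and, for
$s>0$, $\mu(s,t)$ is strictly increasing in each argument. The open ball of
radius $R$ about the origin is $\mathbb B_R$.

The unsafe set $\D\subset\R^n$ is nonempty, open and bounded, and
$|\xi|_\D:=\inf_{a\in\D}\|\xi-a\|$. The set $\X\supset\D$ satisfies
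$\kappa:=\min_{\xi\in\partial\X}|\xi|_\D>0$, as in \cite{RJ}. (If $\X=\R^n$,
then $\kappa$ may be any positive number.) We have
\begin{equation}\label{inX}
 |\xi|_\D<\kappa\quad\Longrightarrow\quad \xi\in\X,
\end{equation}
because a segment of length less than $\kappa$ that starts in $\D$ cannot meet
$\partial\X$.

We call \eqref{sys} \emph{ISS} if there are $\beta\in\mathcal{KL}$ and
$\gamma\in\K$ such that
\begin{equation}\label{iss}
 \|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{L^\infty})
\end{equation}
for all $t\ge0$, all $u$ and all $x_0\in\R^n\setminus\D$. These are the initial
states to which the proof in \cite{RJ} applies the bound. The usual global ISS
property implies this one.

\begin{definition}[\cite{RJ}]
Given $\sigma,\phi\in\K$, $\mu\in\mathcal{KK}$ and $\delta>0$, a pair $(x_0,u)$
with $x_0\notin\D$ is \emph{admissible} if the right-hand side of \eqref{issf}
is positive for almost all $t\ge0$. The system is \emph{ISSf}, locally in $\X$
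and with respect to $\D$, if these data can be chosen so that \eqref{issf} holds
almost everywhere for every admissible pair.
\end{definition}

An \emph{ISSf barrier function} is a function $B\in\mathcal C^1(\R^n,\R)$ such
that, for some $\alpha_1,\dots,\alpha_4\in\K_\infty$,
\begin{align}
 -\alpha_1(|\xi|_\D)\le B(\xi)&\le-\alpha_2(|\xi|_\D)
   &&\forall\xi\in\R^n\setminus\D,\label{B1}\\
 \frac{\partial B(\xi)}{\partial\xi}\big(f(\xi)+g(\xi)v\big)
   &\le-\alpha_3(|\xi|_\D)+\alpha_4(\|v\|)
   &&\forall\xi\in\X\setminus\D,\ v\in\U.\label{B2}
\end{align}
Since $|\xi|_\D$ takes every nonnegative value outside $\D$, \eqref{B1} gives
$\alpha_2\le\alpha_1$. Hence $\psi:=\alpha_1^{-1}\circ\alpha_2$ satisfies
$\psi(s)\le s$. For $\theta\in(0,1)$, let $\tilde\alpha(s,\cdot)$ be the
solution\footnote{For $s>0$ the solution is unique, by separation of variables.
For $s=0$ we take the zero solution. If solutions blow up, we freeze the
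right-hand side above the level $y=\alpha_1(\kappa)$. This makes $\tilde\alpha$
finite and leaves $\min\{\tilde\mu,\kappa\}$ unchanged. The estimates below
depend on $\tilde\mu$ only through this minimum.} of
\begin{equation}\label{ode}
 \dot y=(1-\theta)\,\alpha_3\circ\alpha_1^{-1}(y),\qquad y(0)=s,
\end{equation}
and define
\begin{equation}\label{gains}
 \tilde\mu(s,t):=\alpha_1^{-1}\big(\tilde\alpha(\alpha_2(s),t)\big),\qquad
 \phi(s):=\alpha_2^{-1}\circ\alpha_1\circ\alpha_3^{-1}
          \Big(\frac{\alpha_4(s)}{\theta}\Big).
\end{equation}
The result to be proved is the following.

\begin{theorem}[{\cite[Proposition 1]{RJ}}]\label{thm}
Suppose that \eqref{sys} has an ISSf barrier function and is ISS. Then it is
ISSf. More precisely, for any $\theta,\epsilon\in(0,1)$, inequality \eqref{issf}
holds for all $t\ge0$ and all admissible $(x_0,u)$, with $\sigma(s)=s$,
$\mu=\epsilon\tilde\mu$, $\phi$ as in \eqref{gains}, and $\delta=\epsilon\kappa$.
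\end{theorem}

The constant $\delta=\epsilon\kappa$ is the one printed in the statement in
\cite{RJ}. The proof there ends with
$\delta=\epsilon\tilde\mu(\kappa,0)=\epsilon\psi(\kappa)$.

\section{Input-to-state safety}

We first bound the distance to $\D$ using the barrier function alone.

\begin{proposition}\label{prop}
Suppose that \eqref{sys} has an ISSf barrier function, and let
$\theta,\epsilon\in(0,1)$. If $x_0\notin\D$ and
\begin{equation}\label{adm}
 \phi(\|u(t)\|)<\epsilon\min\{\tilde\mu(|x_0|_\D,t),\kappa\}
 \qquad\text{for almost all }t\ge0,
\end{equation}
then
\begin{equation}\label{bound}
 |x(t)|_\D\ \ge\ \min\{\tilde\mu(|x_0|_\D,t),\psi(\kappa)\}
 \qquad\text{for all }t\ge0.
\end{equation}
In particular, without ISS, the conclusion of Theorem~\ref{thm} holds for every
positive $\delta\le\min\{\epsilon\kappa,\psi(\kappa)\}$ in place of
$\epsilon\kappa$. This includes $\delta=\epsilon\psi(\kappa)$.
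\end{proposition}

Before the proof, note that \eqref{adm} is exactly admissibility for
$\delta=\epsilon\kappa$, so it follows from admissibility for any smaller
$\delta$. Also, \eqref{bound} implies \eqref{issf} whenever
$\delta\le\psi(\kappa)$. The last assertion therefore follows from the first.

\begin{proof}
Let $d(t):=|x(t)|_\D$. Put $h(t):=-B(x(t))$ if $x(t)\notin\D$, and $h(t):=0$
otherwise. By \eqref{B1}, $B$ vanishes on $\partial\D$. Thus $h$ is continuous,
and $\alpha_2(d)\le h\le\alpha_1(d)$ at all times. Define the continuous
functions
\[
 z(t):=\min\{\tilde\alpha(\alpha_2(d(0)),t),\alpha_2(\kappa)\},\qquad
 r:=\alpha_1^{-1}(z),\qquad
 q(t):=\psi\big(\epsilon\min\{\tilde\mu(d(0),t),\kappa\}\big).
\]
Then $r$ is the right-hand side of \eqref{bound}, so it suffices to prove
$h\ge z$. Condition \eqref{adm} forces $d(0)>0$. It follows that $0<q<r$,
because $q\le\epsilon\tilde\mu(d(0),\cdot)$ and
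$q\le\psi(\epsilon\kappa)<\psi(\kappa)$. By \eqref{gains} we have
$\alpha_4=\theta\,\alpha_3\circ\psi\circ\phi$. Hence \eqref{adm} and \eqref{ode}
give, almost everywhere,
\begin{equation}\label{rates}
 \alpha_4(\|u\|)\le\theta\,\alpha_3(q),\qquad
 \dot z\le(1-\theta)\,\alpha_3(r).
\end{equation}

Suppose that $h(T)<z(T)$ for some $T$. Since $h(0)\ge z(0)$, there is a last
time $\tau\in[0,T)$ at which $h=z$. At this time $d(\tau)\ge r(\tau)>0$. On
$(\tau,T]$ we have $\alpha_2(d)\le h<z\le\alpha_2(\kappa)$, so $x\in\X$ by
\eqref{inX}. Thus $x\in\X\setminus\D$ on a short interval to the right of
$\tau$. There $h-z$ is absolutely continuous, and \eqref{B2} and \eqref{rates}
give
\[
 \dot h-\dot z\ \ge\ \alpha_3(d)-\theta\,\alpha_3(q)-(1-\theta)\,\alpha_3(r)
 \qquad\text{almost everywhere.}
\]
The right-hand side is continuous in $t$. It is positive at $\tau$, since
$d(\tau)\ge r(\tau)>q(\tau)$. Integrating from $\tau$, we get $h>z$ immediately
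after $\tau$. This contradicts $h<z$ on $(\tau,T]$.
\end{proof}

Exits from $\X$ need no separate treatment, because \eqref{B2} is used only when
$h<\alpha_2(\kappa)$. The bound \eqref{bound} also improves on \eqref{issf} with
$\delta=\epsilon\psi(\kappa)$: both the factor $\epsilon$ and the subtracted
input term have disappeared.

The printed constant $\epsilon\kappa$ is already covered when
$\epsilon\kappa\le\psi(\kappa)$. The following corollary settles every remaining
case, and it is the only place where ISS enters.

\begin{corollary}\label{cor}
A system \eqref{sys} that has an ISSf barrier function is not ISS. Consequently,
Theorem~\ref{thm} holds as printed, but vacuously.
\end{corollary}

\begin{proof}
Let $\Phi_t$ be the flow of $\dot x=f(x)$, and let $p\in\D$. The input $u=0$
satisfies \eqref{adm} for every $x_0\notin\overline\D$. By \eqref{bound},
$\R^n\setminus\overline\D$ is forward invariant under $\Phi_t$. The backward
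solution through $p$ therefore stays in the compact set $\overline\D$ and exists
for all negative times. Hence $p\in\Phi_t(\overline\D)$ for every $t\ge0$.

Choose $R$ with $\overline\D\subset\mathbb B_R$. The map $\Phi_t$ is a local
diffeomorphism, hence open. The maximum of $\|\Phi_t(\cdot)\|$ over
$\overline{\mathbb B}_R$ is thus attained on the boundary sphere, which lies
outside $\D$. If \eqref{iss} held, we would obtain
\[
 \|p\|\le\max_{\|\xi\|=R}\|\Phi_t(\xi)\|\le\beta(R,t)\to0
 \qquad\text{as }t\to\infty.
\]
Then $\D\subset\{0\}$, which is impossible for a nonempty open set.
\end{proof}

Proposition~\ref{prop} is thus the form of the criterion that can be applied.

\section{Example}

We now exhibit a system to which Proposition~\ref{prop} applies and for which
\eqref{issf} fails with the printed constant. It is not needed for the proofs
above.

In the Euclidean plane, let $\D=\mathbb B_1$ and $\X=\mathbb B_2$, so that
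$\kappa=1$. Let $g=0$. Write $x=(1+d)(\cos\omega,\sin\omega)$, put
$b(\omega):=5+4\cos\omega\in[1,9]$, and define
\[
 \dot\omega=2,\qquad
 \dot d=d\Big(2-d+\frac{2b'(\omega)}{b(\omega)}\Big),\qquad
 B=-\frac{d}{b(\omega)}.
\]
To make the vector field and $B$ smooth on $\R^2$, multiply them by a smooth
cutoff that equals $1$ outside $\D$ and vanishes near the origin. Since
$\dot d\le-d$ for $d\ge11$, we have
$|x(t)|_\D\le\max\{|x_0|_\D\,e^{-t},11\}$. The system is therefore forward
complete and practically ISS.

Outside $\D$, the function $h=d/b$ satisfies $\dot h=(2-d)h$. On
$\X\setminus\D$ this gives $\dot h\ge h\ge d/9$. Hence \eqref{B1} and \eqref{B2}
hold with $\alpha_1(s)=s$, $\alpha_2(s)=\alpha_3(s)=s/9$ and any $\alpha_4$. We
obtain $\psi(\kappa)=1/9$ and $\tilde\mu(s,t)=(s/9)e^{(1-\theta)t/9}$.

The function $w=1/h$ obeys the linear equation $\dot w=-2w+b$. With
$\omega=2t$, this equation has the positive solution
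$w=\frac52+\cos2t+\sin2t$. It corresponds to the periodic trajectory
\[
 |x(t)|_\D=\frac{5+4\cos2t}{\frac52+\cos2t+\sin2t},
\]
whose distance to $\D$ equals $2/3$ at $t=\pi/2+k\pi$, $k=0,1,\dots$ The input
$u=0$ is admissible, and $\tilde\mu(|x_0|_\D,t)\to\infty$. So \eqref{issf} with
$\delta=\epsilon\kappa$ would require $|x(t)|_\D\ge\epsilon$ for all large $t$.
This is false for $\epsilon>2/3$. Proposition~\ref{prop} gives the valid bound
$|x(t)|_\D\ge1/9$.

In particular, with the printed constant, ISS cannot be relaxed to practical ISS
as suggested in \cite{RJ}. Nor is it enough to require \eqref{iss} only for
$x_0$ near the origin. To see this, modify $f$ in a distant ball so that its
centre becomes an asymptotically stable equilibrium, and move the origin there.

\section{Conclusion}

For a bounded open unsafe set and admissible inputs, the ISSf estimate follows
from the barrier inequalities by one comparison argument. It holds with
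saturation level $\delta=\epsilon\,\alpha_1^{-1}(\alpha_2(\kappa))$ and needs no
stability assumption. The version with $\delta=\epsilon\kappa$ is vacuously true
under the ISS hypothesis of \cite{RJ}, and is false in general without it.

\begin{thebibliography}{99}

\bibitem{BK} P.~Braun and C.~M.~Kellett. Comment on ``Stabilization with
guaranteed safety using Control Lyapunov--Barrier Function''.
\emph{Automatica}, 122:109225, 2020.

\bibitem{KR} D.~E.~Koditschek and E.~Rimon. Robot navigation functions on
manifolds with boundary. \emph{Advances in Applied Mathematics}, 11:412--442,
1990.

\bibitem{KA} S.~Kolathaya and A.~D.~Ames. Input-to-state safety with control
barrier functions. \emph{IEEE Control Systems Letters}, 3(1):108--113, 2019.

\bibitem{Krstic} M.~Krstic. Inverse optimal safety filters. arXiv:2112.08225,
2021.

\bibitem{MC} P.~Mestres and J.~Cort\'es. Converse theorems for certificates of
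safety and stability. arXiv:2406.14823, 2024.

\bibitem{Prajna} S.~Prajna and A.~Jadbabaie. Safety verification of hybrid
systems using barrier certificates. In \emph{Hybrid Systems: Computation and
Control}, pages 477--492, 2004.

\bibitem{RJ16} M.~Z.~Romdlony and B.~Jayawardhana. On the new notion of
input-to-state safety. In \emph{55th IEEE Conference on Decision and Control},
pages 6403--6409, 2016.

\bibitem{RJ} M.~Z.~Romdlony and B.~Jayawardhana. Robustness analysis of
systems' safety through a new notion of input-to-state safety.
arXiv:1702.01794, 2017.

\bibitem{Sontag} E.~D.~Sontag. Smooth stabilization implies coprime
factorization. \emph{IEEE Transactions on Automatic Control}, 34(4):435--443,
1989.

\bibitem{SontagWang} E.~D.~Sontag and Y.~Wang. On characterizations of the
input-to-state stability property. \emph{Systems \& Control Letters},
24(5):351--359, 1995.

\bibitem{Walter} W.~Walter. \emph{Differential and Integral Inequalities}.
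Springer, 1970.

\bibitem{WLJ} J.~Wang, T.~Liu and Z.-P.~Jiang. Input-to-state safety and
small-gain theorems for large-scale nonlinear systems. arXiv:2611.13718, 2026.

\bibitem{Xu} X.~Xu, P.~Tabuada, J.~W.~Grizzle and A.~D.~Ames. Robustness of
control barrier functions for safety critical control.
\emph{IFAC-PapersOnLine}, 48(27):54--61, 2015.

\end{thebibliography}

\end{document}
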